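# The Price of Unequal Variances: Worst-Case FDR of the Generalized Gaussian Mirror

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Gaussian mirror (G²M) of Shen and Zhao seeks more power by scoring each feature according to the variances of its mirror coefficients. We ask what these variances do to the false discovery rate (FDR). Consider a Gaussian linear model with $p$ features whose standard errors differ by a factor of at most $\kappa$. Over an explicit range of parameters, we show that the worst global-null FDR of G²M at level $q$ has exact order
$$\min\{1,\;q(1+\sqrt{\log p\,\log\kappa})\}.$$
The upper bound holds in finite samples for arbitrarily correlated designs, and it extends to arbitrary signals with one logarithmic loss. Thus a standardized G²M has a dimension-free guarantee, whereas any fixed $\kappa>1$ allows the FDR to tend to one. The bound requires $n-p\ge\log^2p$. This order is necessary, even for orthogonal designs.

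## 1 Introduction

A list of selected features is useful only if one knows roughly how much of it is noise. FDR control supplies this information. In regression it is difficult to obtain, because the fitted coefficients are correlated and are estimated with unequal precision.

Knockoffs [2] overcome the difficulty with statistics whose null signs are independent fair coins. The Gaussian mirror [14] and data splitting [4] use the same kind of threshold but make each null statistic symmetric only marginally. Their guarantees are asymptotic and assume weak dependence.

G²M [10] feeds the variances of the Gaussian mirror coefficients into the statistic. Its FDR claim rests on marginal symmetry alone [10, Theorem 2.1]. Zhang [15] has since shown that this property is insufficient: correlated symmetric Gaussian scores can have FDR close to one. Those scores do not come from a mirror regression, however, and they lack its independent perturbations. What G²M itself guarantees has remained open.

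We find that the answer depends on the variances that motivated the method. When all features are scored on a common scale, no correlation pattern can raise the global-null FDR above a constant multiple of $q$. When the scales differ by a factor $\kappa$, different groups of features dominate at different thresholds. Each group then gives the procedure a new chance to err, and there can be about $\sqrt{\log p\log\kappa}$ such chances. We prove matching upper and lower bounds. To our knowledge, this is the first finite-sample FDR bound for a Gaussian mirror that places no condition on the correlations of the design.

## 2 Related Work

### 2.1 Gaussian Mirror and G²M

Let $\Pi_j$ project onto the orthogonal complement of the columns other than $x_j$. The Gaussian mirror draws independent $z_j\sim N(0,I_n)$ and replaces $x_j$ by the pair $x_j\pm c_jz_j$, where $c_j=\|\Pi_jx_j\|/\|\Pi_jz_j\|$. Least squares gives coefficients $\beta_j^\pm$, with variances $\sigma_\pm^2$ given $z_j$. The original statistic is $|\beta_j^++\beta_j^-|-|\beta_j^+-\beta_j^-|$.

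For a prespecified magnitude $\delta_j>0$, the G²M statistic [10, Lemma 3.5] is
$$w_j=\operatorname{sign}(\beta_j^+\beta_j^-)\,\frac{P_+e^{-S_-}+P_-e^{-S_+}}{P_++P_-},\qquad S_\pm=\frac{\delta_j(\delta_j\pm2|\beta_j^+|)}{2\sigma_+^2}+\frac{\delta_j(\delta_j\pm2|\beta_j^-|)}{2\sigma_-^2}.\tag{1}$$
Here $P_+=\Phi(\delta_j/\sigma_+)\Phi(\delta_j/\sigma_-)$, and $P_-$ is the same product with $\bar\Phi=1-\Phi$. The method selects $\{j:w_j\ge\tau_q\}$, where $\tau_q$ is the smallest $t\in\{|w_1|,\dots,|w_p|\}$ satisfying
$$1+\#\{j:w_j\le-t\}\le q\,\#\{j:w_j\ge t\}.\tag{2}$$
If there is no such $t$, nothing is selected.

### 2.2 FDR under Dependence

Li and Candès [8] study rule (2) for dependent randomization tests. Their bound under arbitrary dependence assumes a fixed ordering and equals $\frac{1+q}2\log p$ for symmetric signs, so it does not vanish with $q$. Zhang [15] gives valid corrections that use information about the joint law of the null signs. Ke, Liu and Ma [6] compare difference and signed-maximum statistics in terms of power.

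The closest result is due to Wei [13]. For arbitrarily correlated two-sided Gaussian tests, he proves that Benjamini–Hochberg has global-null FDR at most $eq$, also with fixed weights. Su's linking argument [12] then gives $O(q\log(1/q))$ when signals are present.

### 2.3 Connection to the Present Setting

G²M turns out to resemble a weighted procedure whose weights change with the threshold, as in Roquain and van de Wiel [9]. We borrow Wei's smoothing and convexity argument, and Su's passage to arbitrary signals. Two further problems must be solved. The denominator of G²M is a random count that depends on the same noise as its discoveries. Also, its weights move, and we must determine what that movement costs. The cost is bounded by a sum of maxima of the kind introduced by Shtarkov [11] in universal coding.

## 3 Method

The upper bound is developed as follows.

- Section 3.2 rewrites G²M as a contest between a $z$-score and a random decoy.
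- Section 3.3 bounds its error by a deterministic sum.
- Section 3.4 bounds that sum and states the main theorem.
- Section 3.5 gives a version with a dimension-free guarantee.

Section 4 contains the lower bounds. All proofs are in Appendix B.

### 3.1 Notation

Let $y=X\beta+\epsilon$ with $\epsilon\sim N(0,I_n)$, where $X$ is fixed, has full column rank, and $n>p\ge2$. Write $\nu=n-p$, $L=\log p$ and $S_0=\{j:\beta_j=0\}$. The false discovery proportion (FDP) is the fraction of selected features in $S_0$, and the FDR is its mean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Put $s_j=\|\Pi_jx_j\|$, so that $1/s_j$ is the least-squares standard error. Define
$$\mu_j=2\delta_js_j,\qquad \mu_{\max}=\max_j\mu_j,\qquad\kappa=\mu_{\max}/\min_j\mu_j .$$
Thus $\mu_j$ is the $z$-score that G²M expects from a signal. For a common $\delta$, $\kappa$ is the ratio of the largest to the smallest standard error.

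### 3.2 A Closed Form of the G²M Statistic

Let $u_j$ and $v_j$ be the unit vectors along $\Pi_jx_j$ and $\Pi_jz_j$, and set
$$T_j=u_j^\top y,\qquad\tilde T_j=v_j^\top y,\qquad r_j=u_j^\top v_j .$$
Here $T_j$ is the usual $z$-score, and we call $\tilde T_j$ its decoy. That the perturbation acts as a decoy was already noted in [14].

**Proposition 3.1.** *Almost surely, $w_j=\operatorname{sign}(|T_j|-|\tilde T_j|)\,f_{\mu_j,r_j}(\max\{|T_j|,|\tilde T_j|\})$, where*
$$f_{\mu,r}(x)=e^{-\mu^2/2}\frac{\cosh(\mu x+\eta)}{\cosh\eta},\qquad\eta=\frac12\sum_\pm G\Big(\mu\sqrt{\tfrac{1\pm r}2}\Big),\qquad G=\log\frac{\Phi}{\bar\Phi}.$$

A threshold $t$ therefore corresponds to the $z$-score cutoff $b_r(\mu,t)=\min\{x\ge0:f_{\mu,r}(x)\ge t\}$. We write $b=b_0$ and define the nominal level of feature $j$ as
$$\alpha_j(t)=2\bar\Phi(b(\mu_j,t)).$$

### 3.3 A Finite-Sample Bound for Every Design

Let $V^\pm(t)=\#\{j\in S_0:\pm w_j\ge t\}$. Following the uniform viewpoint of [5], we control
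$$\Theta=\sup_{t>0}\frac{V^+(t)}{1+V^-(t)} .$$
For a cap $a\in(0,1]$, define
$$\mathcal S(a)=\sum_{j\in S_0}\ \sup_{t\ge0}\ \frac{\min\{\alpha_j(t),a\}}{1+\sum_{i\in S_0}\min\{\alpha_i(t),a\}}.$$
This sum is at most one when the $\mu_j$ are equal. It grows when different features dominate at different thresholds.

**Lemma 3.2.** *If $n-p\ge\log^2p$, then for every $X$, $\beta$ and $\lambda\ge1$,*
$$\mathbb P(\Theta\ge\lambda)\le\frac C\lambda\Big(1+\sup_{1/\lambda\le a\le1}\mathcal S(a)\Big).$$

### 3.4 The Cost of Unequal Variances

**Lemma 3.3.** *For $0<a\le1$ we have $\mathcal S(a)\le C\Lambda(a)$, where*
$$\Lambda(a)=1+\min\Big\{L,\ \sqrt{\log\kappa\,\big[L+\mu_{\max}^2\log(e/a)+\log\kappa\,\log^2(e/a)\big]}\Big\}.$$

The two lemmas give the main upper bound.

**Theorem 3.4.** *Suppose $n-p\ge\log^2p$. For every design, every $\beta$, all prespecified $\delta_j$, and all $q\in(0,1)$ and $\gamma\in(0,1]$, G²M satisfies*
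$$\mathbb P(\mathrm{FDP}\ge\gamma)\le Cq\Lambda(q)/\gamma .$$
*With $u=\min\{1,Cq\Lambda(q)\}$, its FDR is at most $u$ when $\beta=0$, and at most $u\log(e/u)$ for every $\beta$.*

### 3.5 Algorithm

G²M permits $\delta_j$ to depend on $j$. Measuring the anticipated signal in standard errors makes $\kappa=1$.

> **Algorithm 1 (Standardized G²M)**
>
> **Input:** $X$, $y$, a level $q$, and an anticipated $z$-score $\mu>0$.
> 1. Set $\delta_j=\mu/(2\|\Pi_jx_j\|)$ for each $j$.
> 2. Draw the perturbations and compute $w_j$ from (1).
> 3. Select features by rule (2).

**Corollary 3.5.** *If $n-p\ge\log^2p$, Algorithm 1 has FDR at most $Cq$ when $\beta=0$, and at most $Cq\log(e/q)$ for every $\beta$. The constant does not depend on $p$, $X$ or $\mu$.*

## 4 Worst-Case Designs

We now test Theorem 3.4 against three explicit families of designs. Throughout this section $\beta=0$, so the FDR is the probability of selecting anything.

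### 4.1 Unequal Standard Errors

**Theorem 4.1.** *Let $p$ exceed an absolute constant, and let $\kappa_0\ge1$ and $q\in(0,1)$ satisfy*
$$\log(e\kappa_0)\log^2(e/q)\le\log p.\tag{3}$$
*There are a design with $n-p\ge\log^2p$ and a common $\delta$ such that all $\mu_j\in[1/\kappa_0,1]$ and*
$$\mathrm{FDR}\ge(1-p^{-1/4})\Big(1-\exp\big\{-cq\big(1+\sqrt{\log p\log\kappa_0}\big)\big\}\Big).$$
*The columns are centered, have equal norms, and have pairwise correlations at most $p^{-1/2}$ in absolute value.*

The design consists of blocks of columns that nearly sum to zero, as in compositional data.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, consider all designs and magnitudes with $n-p\ge\log^2p$, $\kappa\le\kappa_0$ and $\mu_{\max}^2\log(e/q)\le\log p$. The supremum of the global-null FDR of G²M over this class is, up to absolute constant factors,*
$$\min\{1,\ q(1+\sqrt{\log p\log\kappa_0})\}.$$
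*For fixed $q$ and fixed $\kappa_0>1$, the supremum tends to one as $p\to\infty$.*

### 4.2 Few Residual Degrees of Freedom

The sample-size condition is needed even when there is no correlation and no variance spread.

**Theorem 4.3.** *Let $X$ have orthonormal columns, let $\delta$ be common to all features, and fix $q\in(0,1)$. If $p\to\infty$ with $1\le n-p=o(\log^2p)$, then the FDR of G²M tends to one.*

The reason is that all decoys share one residual vector. When its dimension is small, large decoys arise mainly on the rare event that this vector is unusually long. On typical data they are missing.

### 4.3 The Original Mirror Statistic

The global-null bound in Corollary 3.5 also depends on the form of statistic (1).

**Proposition 4.4.** *Fix $q\in(0,1)$. For all large $p$ there is a design with equal standard errors and $n-p\ge\log^2p$ on which rule (2), applied to $|\beta_j^++\beta_j^-|-|\beta_j^+-\beta_j^-|$, has*
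$$\mathrm{FDR}\ge c\,q^{1/4}/\sqrt{\log(e/q)}.$$

On the same design, G²M with a common $\delta$ has FDR at most $Cq$.

## 5 Conclusion

The worst-case error of G²M is governed by the spread of its variances and by its residual degrees of freedom. The spread inflates the global-null FDR by a factor of order $1+\sqrt{\log p\log\kappa}$, which standardization removes. Order $\log^2p$ residual degrees of freedom are necessary and sufficient for this bound.

**Limitations and broader impacts:** The results concern least squares with Gaussian noise of known variance and prespecified magnitudes. They do not cover the $k$-means, penalized or modified-threshold variants in [10]. The constants are not evaluated, so Algorithm 1 is not claimed to control the FDR at exactly $q$. With signals present, a logarithmic gap remains between the FDR bounds. For practice, the results favor specifying anticipated effects in units of standard error.

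## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

[2] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 2015.

[3] G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electron. J. Stat.*, 2008.

[4] C. Dai, B. Lin, X. Xing, and J. S. Liu. False discovery rate control via data splitting. *J. Amer. Statist. Assoc.*, 2023.

[5] E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.*, 2020.

[6] Z. T. Ke, J. S. Liu, and Y. Ma. Power of knockoff: The impact of ranking algorithm, augmented design, and symmetric statistic. arXiv:2010.08132.

[7] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

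[8] S. Li and E. J. Candès. Deploying the conditional randomization test in high multiplicity problems. arXiv:2110.02422.

[9] E. Roquain and M. van de Wiel. Optimal weighting for false discovery rate control. *Electron. J. Stat.*, 2009.

[10] H. Shen and Z. Zhao. G²M: A generalized Gaussian mirror method to boost feature selection power. *NeurIPS*, 2025.

[11] Y. M. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.

[12] W. J. Su. The FDR-linking theorem. arXiv:1812.08965.

[13] Z. Wei. Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

[14] X. Xing, Z. Zhao, and J. S. Liu. Controlling false discovery rate using Gaussian mirrors. *J. Amer. Statist. Assoc.*, 2023.

[15] X. Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

# Appendix

Appendix A collects calculus facts about the cutoff, and Appendix B proves the results in order.

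## A Properties of the Cutoff

Let $H=\phi/\bar\Phi$ be the normal hazard. We use the classical Mills-ratio facts
$$H'=H\,(H-x)\in(0,1),\qquad \frac1{x+2/x}<H(x)-x<\min\{1,1/x\}\quad(x>0).\tag{4}$$
Since $\eta\ge0$,
$$\tfrac12e^{\mu x-\mu^2/2}\le f_{\mu,r}(x)\le e^{\mu x-\mu^2/2}\qquad(x\ge0).\tag{5}$$
Write $D=\mu\,\partial_\mu$ and $h(\mu,t)=-\partial_t\log\bar\Phi(b(\mu,t))$.

**Lemma A.1.**

(a) *$b_r$ is nondecreasing in $|r|$, and $b_r\le b+Cr^2$.*

(b) *Where $b>0$, $|Db|\le C(1+b+\mu)$.*

(c) *For $t\ge1$, $-C\le D\log h\le0$.*

(d) *For $x\ge2$, the map $\mu\mapsto f_{\mu,0}(x)$ is nondecreasing and at least $1$ on $(0,x/2]$. If $t\ge1$ and $b\ge\max\{2,2\mu\}$, then $Db\le0$ and $D\log h\le-1$.*

*Proof.* We have $G'(x)=H(x)+H(-x)$. By (4), on $x>0$ we have $2/3\le G'\le x+2$ and $|G''|\le1$, and $G'(x)/x$ is decreasing. Hence $\eta\ge\mu/3$. Also $G(\sqrt{\cdot})$ is concave, so $\eta$ is nonincreasing in $|r|$. A second-order Taylor expansion gives $|\eta(r)-\eta(0)|\le C\mu(1+\mu)r^2$.

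(a) If $t\le e^{-\mu^2/2}$, then $b_r=0$ for all $r$. Otherwise put $\theta=\tanh(\mu b_r+\eta)\in[\tanh\eta,1]$. Implicit differentiation gives
$$0\le-\partial_\eta b_r=\frac{1-\theta^{-1}\tanh\eta}{\mu}\le\frac{2e^{-2\mu/3}}\mu .$$
Combine this with the preceding bounds on $\eta$.

(b) From now on $r=0$, and $\eta'=d\eta/d\mu\in[0,\mu+2]$. Implicit differentiation gives
$$Db=-b-\eta'(1-\theta^{-1}\tanh\eta)+\mu/\theta .\tag{6}$$
The middle term lies in $[-C,0]$, and $\mu/\theta\le\mu/\tanh(\mu/3)\le C(1+\mu)$.

(c) Convexity of $\log\cosh$ gives $0\le\log t\le\mu b\theta-\mu^2/2$. Thus $\mu/\theta\le2b$, and (6) gives $-b-C\le Db\le b$. Next,
$$h=\frac{H(b)}{\mu\sqrt Q},\qquad Q=t^2-\frac{e^{-\mu^2}}{\cosh^2\eta},$$
so
$$D\log h=\big[(H(b)-b)\,Db-1\big]-\tfrac12D\log Q .\tag{7}$$
The bracket lies in $[-C,0]$ by (4). Moreover,
$$0\le D\log Q\le\frac{2\mu(\mu+\eta\eta')}{e^{\mu^2}-1}\le C.$$

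(d) For $x\ge\max\{2,2\mu\}$,
$$\partial_\mu\log f_{\mu,0}(x)\ge x\tanh(\mu x)-\mu\ge\tfrac12\min\{\mu x^2,x\}-\mu\ge0,$$
and $f_{\mu,0}(x)\to1$ as $\mu\downarrow0$. Taking $x=b$ gives $Db\le0$. Then (7) gives $D\log h\le-1$. ∎

## B Proof

### B.1 Proposition 3.1

After projection by $\Pi_j$, the two mirror columns are $s_j(u_j\pm v_j)$. They are orthogonal, so
$$\beta_j^\pm=\frac{T_j\pm\tilde T_j}{2s_j(1\pm r_j)},\qquad\sigma_\pm^{-2}=2s_j^2(1\pm r_j).\tag{8}$$
The sign of $\beta_j^+\beta_j^-$ is that of $T_j^2-\tilde T_j^2$. With $M=\max\{|T_j|,|\tilde T_j|\}$ we have $|T_j+\tilde T_j|+|T_j-\tilde T_j|=2M$, and hence $S_\pm=\mu_j^2/2\pm\mu_jM$. Finally $P_+/P_-=e^{2\eta}$. Substitute into (1). ∎

We also record the joint law. The null $T_j$ are centered jointly Gaussian with unit variances. They are independent of the least-squares residual norm $R$, and $R^2\sim\chi^2_\nu$. The $v_j$ are independent of one another and of $y$, and each is uniform on the unit sphere of a $(\nu+1)$-dimensional space. Therefore
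$$\tilde T_j=\sqrt{T_j^2+R^2}\;\xi_j,\tag{9}$$
where the $\xi_j$ are i.i.d. and independent of $y$. Their density on $(-1,1)$ is $c_\nu(1-x^2)^{(\nu-2)/2}$, with $c_\nu\ge c\sqrt\nu$. Each $r_j$ has this same marginal law.

### B.2 Lemma 3.2

All indices run over $S_0$. Let $U_j=2\bar\Phi(|T_j|)$, and let $\bar{\mathcal S}$ denote the factor in parentheses in the lemma. Since $\Theta\le p$, we may assume that $\lambda\le p$ and that $p$ exceeds an absolute constant.

**Part I: a maximal inequality.** Fix a cap $a$, and put $a_j=\min\{\alpha_j,a\}$ and $A=1+\sum_ja_j$. We claim that, for $v>0$,
$$\mathbb P\big(\exists t:\ \#\{j:U_j\le a_j(t)\}>vA(t)\big)\le e\,\mathcal S(a)/v.\tag{10}$$
The argument adapts [13, Theorem 3.1] to levels that move at different rates.

The count is at most $F_t=\sum_j\log_+(ea_j(t)/U_j)$. This is an even convex function of the null $z$-scores, because $-\log\bar\Phi$ is increasing and convex. Let $\tau=\inf\{t\ge0:F_t>vA(t)\}$. Each event $\{\tau>t\}$ is a nested union of intersections of symmetric convex sets, so it is symmetric and convex.

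Given $T_j=x$, the null $z$-scores equal $x$ times a fixed vector plus a centered Gaussian vector. By Anderson's theorem [1], the conditional probability of a symmetric convex set is then nonincreasing in $|x|$.

Put $W_j=a_j(\tau)$, with $a_j(\infty)=0$. Every event $\{W_j<x\}$ is trivial or has the form $\{\tau>t\}$. Hence $\mathbb P(W_j<x\mid U_j\le u)$ is nondecreasing in $u$. For a uniform $U_j$, this condition implies
$$\mathbb E\big[\mathbf 1\{U_j\le sW_j\}/W_j\big]\le s\qquad(s>0)$$
by [3, Lemma 3.2(ii)], with $0/0=0$. Integrating against $ds/s$ on $(0,e]$ gives $\mathbb E[\log_+(eW_j/U_j)/W_j]\le e$.

On $\{\tau<\infty\}$, continuity gives $F_\tau\ge vA(\tau)$. Therefore
$$\mathbf 1\{\tau<\infty\}\le\frac1v\sum_j\Big(\sup_t\frac{a_j(t)}{A(t)}\Big)\frac{\log_+(eW_j/U_j)}{W_j}.$$
Taking expectations proves (10).

**Part II: a random denominator.** Define
$$B(t)=\sum_j\min\{U_j,\alpha_j(t)\},\qquad Y=\sup_t\frac{\#\{j:U_j\le\alpha_j(t)\}}{1+B(t)}.$$
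For $2\le v\le\lambda$, take $a=2/v$. Then
$$\mathbf 1\{U_j\le\alpha_j\}-v\min\{U_j,\alpha_j\}\le2\cdot\mathbf 1\{U_j\le a_j\}-\tfrac v2a_j .$$
There are three cases to check.

- If $U_j\le a_j$, the left side is at most $1$ and the right side is at least $1$.
- If $a_j<U_j\le\alpha_j$, then $a_j=2/v$. The left side is at most $-1$, which equals the right side.
- If $U_j>\alpha_j$, the left side is $-v\alpha_j\le-va_j/2$.

Summing shows that $Y>v$ implies $\#\{j:U_j\le a_j(t)\}>vA(t)/4$ for some $t$. By (10),
$$\mathbb P(Y>v)\le4e\bar{\mathcal S}/v\qquad(0<v\le\lambda),\tag{11}$$
the case $v<2$ being trivial.

**Part III: the decoys.** Let $\Omega=\{R^2\ge\nu/2,\ \max_jr_j^2\le4/L\}$. We use the spherical-cap bound $\mathbb P(|r_j|\ge x)\le2e^{-\nu x^2/2}$ and the chi-square bound [7]
$$\mathbb P(\nu-R^2\ge x\sqrt\nu)\le e^{-x^2/4}.\tag{12}$$
Since $\nu\ge L^2$, they give $\mathbb P(\Omega^c)\le C/p$.

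Put $\bar R=\min\{R,\sqrt\nu\}$ and $d=C/L$, and define
$$N(t)=\#\big\{j:\bar R|\xi_j|>\max\{|T_j|,b(\mu_j,t)\}+d\big\},\qquad m(t)=\mathbb E[N(t)\mid y].$$
By Proposition 3.1, (9) and Lemma A.1(a), on $\Omega$,
$$V^+(t)\le\#\{j:U_j\le\alpha_j(t)\},\qquad V^-(t)\ge N(t).\tag{13}$$

Suppose $R^2\ge\nu/2$ and $|x|\le2\sqrt L$. Using $\log(1-s)\ge-s-s^2$ for $0\le s\le1/2$, the conditional density of $\bar R\xi_j$ at $x$ is at least
$$c\exp\Big(-\frac{x^2}2-\frac{x^2(\nu-\bar R^2)}\nu-\frac{2x^4}\nu\Big)\ge c\,\phi(x)\,e^{-4(\nu-\bar R^2)/\sqrt\nu}.$$
Set $\Gamma=Ce^{4(\nu-\bar R^2)/\sqrt\nu}\ge1$. By (12), $\mathbb E\Gamma\le C$. Integrating the density over $[x+d,x+d+1]$ gives
$$\mathbb P(\bar R|\xi_j|>x+d\mid y)\ge2\bar\Phi(x)/\Gamma\qquad(0\le x\le\sqrt{2L}).$$
For larger $x$ we have $2\bar\Phi(x)\le1/p$. Thus $\Gamma m(t)\ge B(t)-1$, and
$$1+B(t)\le2\Gamma(1+m(t)).\tag{14}$$

Now let $\Xi=\sup_t(1+m(t))/(1+N(t))$. Given $y$, $N(t)$ is a sum of independent indicators and is nonincreasing in $t$. Its mean $m(t)$ decreases continuously to zero. Let $t_k$ be the largest solution of $m(t_k)=2^k$, when one exists.

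Suppose the ratio in $\Xi$ exceeds $x\ge8$ at some $t$. Choose $k$ with $m(t)/2<2^k\le m(t)$. Then $2^k>(x-1)/2$ and $N(t_k)\le N(t)\le2^{k-1}$. Chernoff's bound gives
$$\mathbb P(\Xi>x\mid y)\le\sum_{2^k>(x-1)/2}e^{-2^k/8}\le Ce^{-x/16}.$$
So, given $y$, $\Xi$ is stochastically dominated by a variable $\Xi'\ge1$ that is independent of $y$ and has mean at most $C$.

**Part IV: conclusion.** By (13) and (14), $\Theta\le2\Gamma\Xi Y$ on $\Omega$. The variables $Y$, $\Gamma$ and $\Xi'$ are independent. Hence (11) gives
$$\mathbb P(\Theta\ge\lambda)\le\frac Cp+\mathbb P\Big(Y>\frac\lambda{4\Gamma\Xi'}\Big)\le\frac C\lambda+\frac{16e\bar{\mathcal S}\,\mathbb E[\Gamma\Xi']}\lambda\le\frac{C\bar{\mathcal S}}\lambda .\qquad∎$$

### B.3 Lemma 3.3

Keep the notation $a_j$ and $A$. Since $a_j(t)/A(t)\le\int_0^\infty|a_j'|/A$, summing gives $\mathcal S(a)\le\log(1+p)\le1+L$. It remains to prove the square-root bound.

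Let $a_0=2\bar\Phi(4)$. For $a\ge a_0$ we have $\mathcal S(a)\le\mathcal S(a_0)/a_0$. We may therefore take $a=2\bar\Phi(\zeta)$ with $\zeta\ge4$. Since $\zeta^2\le2\log(1/a)$, it suffices to prove
$$\mathcal S(a)\le C\big(K+\sqrt{L\log\kappa}\big),\qquad K=1+\zeta^2\log\kappa+\zeta\mu_{\max}\sqrt{\log\kappa}.$$

Split the nulls into three classes:
$$J_1=\{\mu_j\le\zeta/2\},\qquad J_2=\{\zeta/2<\mu_j\le2\zeta\},\qquad J_3=\{\mu_j>2\zeta\}.$$
Dropping the other classes from the denominator increases each ratio. We therefore fix a class $J$ and write $\pi_j=a_j/\sum_{i\in J}a_i$. Call $j$ *capped* at $t$ if $a_j(t)=a$, that is, if $t\le f_{\mu_j,0}(\zeta)$.

**Part I: low cutoffs.** We show that
$$\sum_{j\in J}\ \sup_{t:\,b(\mu_j,t)\le3\zeta}\pi_j(t)\le CK.\tag{15}$$
The values of $\rho=\zeta^2\log\mu+\zeta\mu$ over the features span an interval of length at most $K$, because $1-1/\kappa\le\sqrt{\log\kappa}$. By Lemma A.1(b), $|\partial b/\partial\rho|\le C/\zeta$ wherever $0<b\le4\zeta$.

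Divide the interval into at most $CK$ cells of sufficiently small absolute length. If $i$ and $j$ share a cell and $b(\mu_j,t)\le3\zeta$, then $b(\mu_i,t)\le b(\mu_j,t)+1/\zeta$. By (4), $a_i(t)\ge e^{-5}a_j(t)$. Each cell thus contributes at most $e^5$, which proves (15).

**Part II: movement of the weights.** Consider an interval $[t_0,t_1]$, and let $k_j=-a_j'/a_j$. This rate is zero while $j$ is capped and positive afterwards. Suppose there are numbers $\ell_j$ with range at most $\Delta$, and functions $g_j\ge0$, such that almost everywhere
$$k_i>k_j\ \Rightarrow\ \ell_i\ge\ell_j,\qquad k_i>k_j>0\ \Rightarrow\ k_i-k_j\le(\ell_i-\ell_j)g_i.\tag{16}$$
We claim that
$$\sum_j\max_{[t_0,t_1]}\pi_j\le1+\sum_j\sup_{t:\,j\text{ capped}}\pi_j(t)+\Big(\Delta\int_{t_0}^{t_1}\sum_i\pi_ig_i\Big)^{1/2}.\tag{17}$$

We have $\pi_j'=\sum_i\pi_i\pi_j(k_i-k_j)$. Hence the mean $\bar\ell=\sum_j\pi_j\ell_j$ satisfies
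$$-\bar\ell\,'=\sum_{k_i>k_j}\pi_i\pi_j(k_i-k_j)(\ell_i-\ell_j),$$
and every term is nonnegative. By (16) and Cauchy–Schwarz,
$$\sum_{j:k_j>0}(\pi_j')_+\le\sum_{k_i>k_j>0}\pi_i\pi_j(k_i-k_j)\le\Big(\sum_i\pi_ig_i\Big)^{1/2}(-\bar\ell\,')^{1/2}.$$
The maximum of $\pi_j$ is at most the sum of its initial value, its supremum while capped, and its positive variation while uncapped. Integrate the last display, apply Cauchy–Schwarz again, and use $\int-\bar\ell\,'\le\Delta$. This proves (17).

**Part III: large thresholds.** Take $t_0=1$ for $J_1$ and $J_3$, and $t_0=e^{\zeta^2/2}$ for $J_2$. By (5), no member of $J_2$ or $J_3$ is capped after $t_0$. By Lemma A.1(d), the capped members of $J_1$ are those with the largest $\mu_j$. Lemma A.1(c) therefore gives (16) with
$$\ell_j=-\log\mu_j,\qquad g_j=Ck_j,\qquad\Delta=\log\kappa.$$

Let $t_1$ be the first $t\ge t_0$ with $\sum_{j\in J}a_j(t)\le1$. Thresholds beyond $t_1$ contribute at most one to $\mathcal S(a)$. Also
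$$\int_{t_0}^{t_1}\sum_i\pi_ik_i=\log\frac{\sum_Ja_j(t_0)}{\sum_Ja_j(t_1)}\le L.$$
By (15) and (17), the thresholds $t\ge t_0$ contribute at most $C(K+\sqrt{L\log\kappa})$.

**Part IV: small thresholds.** For $t\le t_0$, the cutoffs are at most $\zeta$ in $J_1$ by Lemma A.1(d), and at most $3\zeta$ in $J_2$ by (5). These cases are covered by (15).

It remains to treat $J_3$ with $t\le1$. Put $x=\log t-4$ and $\hat b=x/\mu+\mu/2\le\mu/2$. By (5),
$$\hat b\le b\le\max\{\hat b,0\}+5/\mu.$$
By (4), $a_j$ is therefore within absolute constant factors of $\min\{2\bar\Phi(\hat b),a\}$ evaluated at $\mu_j$. We apply Part II to these surrogate levels, in the variable $x\in[-\mu_{\max}^2/2,-4]$. A capped surrogate has $b\le3\zeta$, so (15) covers it. Below this interval, every surrogate is capped.

Since $\hat b$ increases with $\mu$, the capped surrogates have the smallest $\mu_j$. An uncapped one has rate $k=H(\hat b)/\mu$, and
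$$\partial_\mu k=\frac{H(\hat b)}{\mu^2}\big[(H(\hat b)-\hat b)(\mu-\hat b)-1\big].$$
The numbers $\hat b$ and $\mu/2-\hat b$ are both at least $4/\mu$, and the larger is at least $\mu/4$. Their product is thus at least one, so $\mu-\hat b\ge\hat b+2/\hat b$. Now (4) gives
$$0\le\partial_\mu k\le1/\mu\le(2|x|)^{-1/2},$$
where the last step uses $\hat b>0$.

Hence (16) holds with $\ell_j=\mu_j$, $g_j=(2|x|)^{-1/2}$ and $\Delta=\mu_{\max}\log\kappa$. The integral in (17) is at most $\mu_{\max}$, so its last term is at most $\mu_{\max}\sqrt{\log\kappa}\le K$. ∎

### B.4 Theorem 3.4 and Corollary 3.5

By (2), a nonempty selection has at least $(1+V^-(\tau_q))/q$ members. Thus $\mathrm{FDP}\le q\Theta$. For $\gamma\ge q$, apply Lemmas 3.2 and 3.3 with $\lambda=\gamma/q$, noting that $\Lambda$ is nonincreasing. For $\gamma<q$ the tail bound is trivial.

Taking $\gamma=1$ gives the global-null bound. Integrating $\min\{1,u/\gamma\}$ over $(0,1]$ gives the general one. In Algorithm 1, $\kappa=1$ and so $\Lambda=1$. ∎

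### B.5 Theorem 4.1 and Corollary 4.2

**Part I: a limiting model.** Partition the features into clusters of size at least two, and prescribe values $\mu_j$ that are constant on clusters. In the *cluster model*:

- each cluster shares one standard normal $z$-score, independently of the other clusters;
- the decoys are i.i.d. standard normal and independent of the $z$-scores;
- all $r_j$ are zero.

This model is a limit of actual designs with a common $\delta$. Take $X^\top X$ block diagonal. A block of size $m$ has unit diagonal and off-diagonal entries $-\varrho$, where $0\le\varrho<1/(m-1)$. For $n>p$ this can be realized with centered columns. Within the block,
$$s_j^{-2}=\frac1{m(1-(m-1)\varrho)}+\frac{m-1}{m(1+\varrho)},$$
which runs continuously from $1$ to $\infty$. For large $\delta$, choose $\varrho$ in each block so that $2\delta s_j=\mu_j$.

Now let $\delta,n\to\infty$ with $p$ fixed. The within-block correlations of the $T_j$ tend to one. By (9), $(T,\tilde T,r)$ converges in law to the cluster model, where $w$ is almost surely a continuous function of these variables. The event
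$$\mathcal E=\big\{\exists t>0:\ 1+\#\{j:w_j\le-t\}\le q\,\#\{j:w_j>t\}\big\}$$
is open in $w$ and forces a selection. The lower limit of the FDR is therefore at least $\mathbb P(\mathcal E)$ in the cluster model.

**Part II: groups that dominate in turn.** For a small absolute constant $c_1\le1/4$, set
$$K=1+\big\lfloor c_1\sqrt{L\log\kappa_0}\big\rfloor,\qquad d=8K/L,\qquad Y=5\log(e/q).$$
Give group $k=1,\dots,K$ the parameter $\mu^{(k)}=e^{-(K-k)d}$. Since $(K-1)d\le16c_1^2\log\kappa_0$, these parameters lie in $[1/\kappa_0,1]$.

By (3), $d^2Y\le640(1/L+c_1^2)$. For small $c_1$ and large $p$, we therefore have
$$d\le1,\qquad e^{-Cd}(Y+1/d)\ge Y,\tag{18}$$
where $C$ is the constant in Lemma A.1(c).

Write $\alpha_k$ and $h_k$ for the level and rate of group $k$, and put $I_k(t)=\int_1^th_k$. For $t\ge1$, Lemma A.1 gives
$$\alpha_k(t)=\alpha_k(1)e^{-I_k(t)},\qquad\alpha_k(1)\ge2\bar\Phi(2),\qquad e^{-Cd}h_k\le h_{k+1}\le h_k.$$

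Define $t_{1/2}<t_1<t_{3/2}<\cdots<t_{K+1/2}$ as follows. Let $I_1(t_{1/2})=Y$, and let $I_k$ increase by $1/d$ on each of $[t_{k-1/2},t_k]$ and $[t_k,t_{k+1/2}]$. Induction using (18) gives $I_k(t_{k-1/2})\ge Y$ and $I_{k+1}(t_k)\ge Y$.

Since $e^{-Y}<2\bar\Phi(2)$ and $h$ is nonincreasing in $\mu$, we get $b(\mu,t)\ge2$ for $t\ge t_k$ and $\mu\in[\mu^{(k)},\mu^{(k+1)}]$. Lemma A.1(d) then gives
$$h_k\ge e^dh_{k+1}\quad\text{and}\quad\alpha_k\le\alpha_{k+1}\qquad\text{on }[t_k,\infty).\tag{19}$$

Choose proportions $\omega_k>0$ with sum one such that the functions $m_k=\omega_k\alpha_k$ satisfy $m_k=m_{k+1}$ at $t_{k+1/2}$. The function $\log(m_{k+1}/m_k)$ is nondecreasing on $[1,\infty)$. By (19), it is at most $-1/2$ at $t_k$ and at least $1$ at $t_{k+1}$. Summing two geometric series gives
$$\sum_im_i(t_k)\le4m_k(t_k).\tag{20}$$

By (19), the $\omega_k$ are nonincreasing, so $\omega_1\ge1/K$. Condition (3) gives $K\le1+L$ and $Y\le5\sqrt L$. For large $p$, it follows that
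$$m_k(t_k)\ge m_1(t_{1/2})\,e^{-2K/d}\ge cK^{-1}e^{-Y}p^{-1/4}\ge p^{-1/2}.\tag{21}$$

**Part III: one chance to err per group.** Give group $k$ a size $p_k$, with $|p_k-p\omega_k|\le1$ and $\sum_kp_k=p$. Put $\bar\alpha_k=\alpha_k(t_k)$, which is at most $e^{-Y}\le q/100$, and let $M_k=p_k\bar\alpha_k$. By (20) and (21), for large $p$,
$$M_k\ge0.9\sqrt p,\qquad\sum_ip_i\alpha_i(t_k)\le5M_k.$$

Split group $k$ as evenly as possible into $\lfloor q/(40\bar\alpha_k)\rfloor$ clusters. Each has at least $20M_k/q$ members. This also gives $\varrho\le p^{-1/2}$ in Part I.

Let $E_k$ be the event that some cluster in group $k$ has absolute $z$-score above $b(\mu^{(k)},t_k)$. These events are independent, and $\mathbb P(E_k)\ge1-e^{-q/80}$.

Let $N_k$ count all features with $|\tilde T_j|\ge b(\mu_j,t_k)$. Its mean and variance are at most $5M_k$, so Chebyshev's inequality gives $\mathbb P(N_k>6M_k)\le6/\sqrt p$. On $E_k\cap\{N_k\le6M_k\}$,
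$$1+\#\{j:w_j\le-t_k\}\le7M_k,\qquad\#\{j:w_j>t_k\}\ge20M_k/q-6M_k\ge14M_k/q,$$
so $\mathcal E$ occurs.

The decoys are independent of the events $E_k$. Conditioning on the first $k$ for which $E_k$ occurs gives
$$\mathbb P(\mathcal E)\ge(1-6/\sqrt p)(1-e^{-qK/80}).$$
We have $6/\sqrt p<p^{-1/4}$ for large $p$, and $K\ge\frac{c_1}2(1+\sqrt{L\log\kappa_0})$. A design sufficiently far along the sequence in Part I therefore proves Theorem 4.1.

By (3), this design belongs to the class in Corollary 4.2. Throughout that class, $\Lambda(q)\le1+\sqrt{3L\log\kappa_0}$, so Theorem 3.4 gives the matching upper bound. ∎

### B.6 Theorem 4.3

Choose $t$ with $b(\mu,t)=\sqrt L$, abbreviate $b_r=b_r(\mu,t)$, and put $\bar\alpha=\mathbb E[2\bar\Phi(b_{r_1})]$. Lemma A.1(a) gives $\bar\alpha\ge2\bar\Phi(\sqrt L+C)$, so $p\bar\alpha\to\infty$.

The pairs $(T_j,r_j)$ are i.i.d., and
$$V^+(t)+V^-(t)\ge\#\{j:|T_j|\ge b_{r_j}\}\sim\mathrm{Binomial}(p,\bar\alpha).$$
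It is therefore enough to show that $V^-(t)=o_{\mathbb P}(p\bar\alpha)$.

Fix $j$ and let $E=\{|\tilde T_j|\ge b_{r_j}\}$. This event has probability $\bar\alpha$ and contains $\{w_j\le-t\}$. Write $u_j=r_jv_j+(1-r_j^2)^{1/2}v'$, with $v'$ a unit vector orthogonal to $v_j$, and put $Z=v'^\top y$. Then
$$R^2=Q+\big((1-r_j^2)^{1/2}\tilde T_j-r_jZ\big)^2 .$$
Here $r_j,\tilde T_j,Z,Q$ are independent, $\tilde T_j$ and $Z$ are standard normal, and $Q\sim\chi^2_{\nu-1}$.

Conditioning on $E$ leaves the laws of $Z$ and $Q$ unchanged. It makes $|r_j|$ stochastically smaller, because $b_r$ is nondecreasing in $|r|$. Unconditionally $r_j^2\sim\mathrm{Beta}(1/2,\nu/2)$, so $(1-r_j^2)^{-1}$ is tight given $E$, uniformly in $\nu\ge1$.

On $E$ we have $\tilde T_j^2\ge L$, and $L/\sqrt\nu\to\infty$. Hence, given $E$, $(R^2-\nu)/\sqrt\nu\to\infty$ in probability. For every fixed $M$, this yields
$$\mathbb E\big[V^-(t)\,\mathbf 1\{R^2\le\nu+M\sqrt\nu\}\big]=o(p\bar\alpha).$$
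Unconditionally, $\mathbb P(R^2>\nu+M\sqrt\nu)\le2/M^2$. Apply Markov's inequality and let $M\to\infty$. ∎

### B.7 Proposition 4.4

Use Part I of Section B.5 with a single cluster, so that all $s_j$ are equal. By (8), the difference statistics multiplied by this common value converge to $|Z|-|\tilde T_j|$, where $Z$ is the shared $z$-score. Rule (2) is unchanged by this scaling.

Given $|Z|=x\ge2$, take $t=x-1/x$. The statistics are conditionally independent. Each exceeds $t$ with probability $\mathbb P(|\tilde T_j|<1/x)\ge c/x$. Each is at most $-t$ with probability $2\bar\Phi(2x-1/x)\le Ce^{-2x^2}/x$.

The ratio of the second probability to the first is below $q$ whenever $x^2>\frac12\log(C/q)$, where we take $C\ge e^8$. For such $x$, the law of large numbers shows that the conditional probability of $\mathcal E$ tends to one as $p\to\infty$. Finally,
$$\mathbb P\big(Z^2>\tfrac12\log(C/q)\big)\ge c\,q^{1/4}/\sqrt{\log(e/q)}.\qquad∎$$
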